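\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lmae}{\mathcal{L}_{\mathrm{MAE}}}
\newcommand{\Lal}{\mathcal{L}_{\mathrm{align}}}
\newcommand{\Lun}{\mathcal{L}_{\mathrm{unif}}}
\newcommand{\Lscl}{\mathcal{L}_{\mathrm{SCL}}}
\newcommand{\Lumae}{\mathcal{L}_{\textnormal{U-MAE}}}

\title{A Shared Target Is Enough: A Short Proof that\\ Masked Autoencoders Align Positive Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A masked autoencoder (MAE) is trained to predict the hidden part of an image from the visible part. The main theorem of Zhang, Wang and Wang (2022) relates this task to contrastive learning: the reconstruction loss controls the alignment loss of inputs that share a target. Their proof, kept in the 2026 journal version, passes through an auxiliary autoencoder, an intermediate loss and a trace inequality on a normalized graph. In this paper, we prove the theorem by averaging one inequality between three vectors. The proof gives the same constants, and it removes both the pseudo-inverse assumption and the error term $\varepsilon$. A further one-line computation gives the exact gap between the two losses. We also show how the feature-space and downstream bounds follow.
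\end{abstract}

\section{Introduction}

Self-supervised learning has two prominent families of objectives. Contrastive methods \cite{simclr} bring the representations of a positive pair together, while masked autoencoders (MAE) \cite{mae} reconstruct hidden patches and never compare two inputs. Zhang et al.\ \cite{zww} connected the two by declaring two inputs a positive pair when they have the same reconstruction target. The result that they call their main theorem \cite[Theorem 3.4]{zww} is
\begin{equation}
\Lmae(h)\ \ge\ \tfrac12\Lal(h)-\varepsilon+\tfrac12 .
\label{eq:source}
\end{equation}
Here $\varepsilon\ge0$ is the error of an auxiliary autoencoder that is assumed to exist. Their statement writes the last term as ``const'', and $\frac12$ is the value obtained in their Appendix A.1. Their proof compares the model with the auxiliary autoencoder, and then eliminates the latter by matrix algebra. This leads to a question:
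\begin{center}
\emph{Can the two members of a positive pair be compared directly?}
\end{center}

They can. Two predictions that are close to one target are close to each other, and the average of this statement is \eqref{eq:source} with $\varepsilon=0$. Our contributions are the following:
\begin{itemize}
\item We prove \eqref{eq:source} from one pointwise inequality, with no auxiliary model, intermediate loss or matrix (Theorem \ref{thm:main}).
\item We compute the gap between the two losses, which shows that the lower bound can be doubled and that no larger factor is possible (Theorem \ref{thm:exact}).
\item We derive the feature-space bounds of \cite{zww}, and their downstream bound for mask ratios of at least one half, without $\varepsilon$ (Corollary \ref{cor:feature} and Theorem \ref{thm:down}).
\end{itemize}
The first item is the purpose of the paper, and its proof uses neither of the others.

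\section{Related work}

\textbf{Reconstruction and Alignment.}
The formulation, the inequality \eqref{eq:source} and the intuition that a common target pulls two inputs together are due to Zhang et al.\ \cite{zww}. The journal version \cite[Theorems 2--4]{mpt} lets $\varepsilon$ depend on the decoder and follows the same route. This is the simplest earlier proof of the theorem that we know. Wang et al.\ \cite{graphmae} prove an analogue for graph autoencoders, again through an intermediate loss. Yue et al.\ \cite[Section 3.2]{yue} add and subtract a second prediction of the same patch to expose a local contrastive term. That is close in spirit to our argument, but they use it as a conceptual reformulation and do not derive \eqref{eq:source}.

\textbf{Variance Bounds for Positive Pairs.}
Our tools are the parallelogram law and the bias--variance decomposition, and we claim no novelty for either. The closest earlier use is by Johnson et al.\ \cite[Section 1]{johnson}. To justify an assumption on downstream labels, they note that $\E(g(A_1)-g(A_2))^2\le2\,\E(g(A)-Y)^2$ when the views $A_1,A_2$ and the label $Y$ are independent given the underlying example. Taking the MAE target as the example and its coordinates as labels would give our inequality \eqref{eq:double}, and hence \eqref{eq:source}. We know of no earlier work that makes this connection. Their inequality needs conditional independence, whereas our proof of \eqref{eq:source} does without it. A related variance decomposition, for one prediction and several targets, appears in \cite[Section 4.2]{mvjepa}.

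\textbf{Downstream Guarantees.}
HaoChen et al.\ \cite{haochen} introduced the augmentation graph and the spectral contrastive loss, on which the downstream analysis of \cite{zww} is based. Section \ref{sec:down} borrows their reading of this loss as a squared approximation error, and their passage from views to images by voting.

\section{A Shared Target Forces Alignment}

Section \ref{sec:setup} recalls the setting, and Section \ref{sec:main} contains the whole proof of the main theorem. Section \ref{sec:exact} sharpens the bound, and Section \ref{sec:feature} transfers it to the encoder.

\subsection{Mathematical Formulation}
\label{sec:setup}

We use the setting of \cite{zww}. An image $\bar x$ has $n$ patches. A random mask with ratio $\rho$ splits it into a visible view $x_1$ of $n_1=(1-\rho)n$ patches and a target $x_2$ of $n_2=\rho n$ patches. The views take finitely many values, are regarded as vectors, and have joint law $\M(x_1,x_2)$. The model $h=g\circ f$ consists of an encoder $f$ and a decoder $g$. As in \cite{zww}, its output is normalized, so $\|h(x_1)\|=1$. The reconstruction loss is
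\[
\Lmae(h)=\E\|h(x_1)-x_2\|^2 .
\]

\textbf{Positive Pairs.} The law of a positive pair and the alignment loss are
\[
\A(x_1,x_1^+)=\E_{x_2}\big[\M(x_1|x_2)\,\M(x_1^+|x_2)\big],
\qquad
\Lal(h)=-\E_{(x_1,x_1^+)\sim\A}\,h(x_1)^\top h(x_1^+).
\]
In words, draw a target $x_2$, and then draw $x_1$ and $x_1^+$ independently from $\M(\cdot|x_2)$. In particular, both $(x_1,x_2)$ and $(x_1^+,x_2)$ have law $\M$.

\subsection{Reconstruction Bounds Alignment in One Step}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Every model $h$ with normalized output satisfies
\[
\Lmae(h)\ \ge\ \tfrac12\Lal(h)+\tfrac12 .
\]
In particular, \eqref{eq:source} holds for every $\varepsilon\ge0$.
\end{theorem}

\begin{proof}
Any two vectors satisfy $\|u\|^2+\|v\|^2\ge\frac12\|u-v\|^2$, since the difference of the two sides is $\frac12\|u+v\|^2$. Hence
\begin{align*}
2\Lmae(h)
&=\E\big[\|h(x_1)-x_2\|^2+\|h(x_1^+)-x_2\|^2\big]
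&&\text{(both pairs have law $\M$)}\\
&\ge\tfrac12\,\E\|h(x_1)-h(x_1^+)\|^2
&&\text{(the target cancels in $u-v$)}\\
&=1+\Lal(h)
&&\text{(the outputs have norm one).}\qedhere
\end{align*}
\end{proof}

\textbf{Comparison to the Earlier Proof.} The argument of \cite{zww,mpt} has five steps:
\begin{enumerate}
\item Assume an encoder $f_g$ for which $h_g=g\circ f_g$ satisfies $\E\|h_g(x_2)-x_2\|^2\le\varepsilon$.
\item Apply the two-vector inequality above to $h(x_1)-x_2$ and $h_g(x_2)-x_2$. This produces the asymmetric loss $-\E\,h(x_1)^\top h_g(x_2)$.
\item Write that loss as a trace, using degree-weighted output matrices and the normalized adjacency matrix $\bar A_M$ of a bipartite graph.
\item Remove $h_g$ with the inequality $\operatorname{tr}(PQ)\le\frac12(\|P\|_F^2+\|Q\|_F^2)$.
\item Expand $\bar A_M^\top\bar A_M$ entry by entry to recognize the law $\A$.
\end{enumerate}
Our proof is step 2 alone, with $h(x_1^+)$ in place of $h_g(x_2)$. After this substitution the step already produces the alignment loss, so the other four are unnecessary.

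\textbf{What the Proof Uses.} It uses only the normalization of $h$ and the laws of $(x_1,x_2)$ and $(x_1^+,x_2)$. The two inputs need not be conditionally independent, and the view spaces need not be finite. The target in the loss may be any function of $x_2$, which covers the normalized targets of \cite[Theorem 4]{mpt}.

\subsection{The Exact Gap Between the Two Losses}
\label{sec:exact}

If we do use conditional independence, the inequality becomes an identity. The remaining proofs are in Appendix \ref{app:proofs}.

\begin{theorem}
\label{thm:exact}
Let $h$ have normalized output, and let $\mu(x_2)=\E[h(x_1)\mid x_2]$. Then
\[
\Lmae(h)=1+\Lal(h)+\E\|\mu(x_2)-x_2\|^2 .
\]
Consequently,
\begin{equation}
\Lmae(h)\ \ge\ 1+\Lal(h).
\label{eq:double}
\end{equation}
In general, the right side of \eqref{eq:double} cannot be multiplied by a constant larger than one, even if the targets have norm one.
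\end{theorem}

Thus the reconstruction loss has two nonnegative parts. The term $1+\Lal(h)$ measures the spread of the predictions that share a target, and the last term measures how far their mean lies from that target.

\subsection{From Outputs to Encoder Features}
\label{sec:feature}

Let $x_1^-$ be an independent copy of $x_1$, and put $\Lun(f)=\E(f(x_1)^\top f(x_1^-))^2$. The U-MAE loss of \cite{zww} and the spectral contrastive loss of \cite{haochen} are
\[
\Lumae(h)=\Lmae(h)+\lambda\Lun(f),
\qquad
\Lscl(f)=2\Lal(f)+\Lun(f).
\]
As in the proofs of \cite{zww}, we now take the features to be normalized as well.

\begin{corollary}
\label{cor:feature}
Suppose that $f$ and $h$ have normalized outputs, that $\|g(z)-g(z')\|^2\ge\|z-z'\|^2/L$ for all features $z,z'$, and that $\lambda=1/(4L)$. Then
\[
\Lmae(h)\ge\frac{1+\Lal(f)}{2L},
\qquad
\Lumae(h)\ge\frac{2+\Lscl(f)}{4L}.
\]
\end{corollary}

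These are Corollary 3.5 and Theorem 3.7 of \cite{zww}, with explicit constants and without $\varepsilon$.

\section{Consequences for Downstream Classification}
\label{sec:down}

Give each image a label $y(\bar x)$ and each visible view a label $y(x_1)$. We use the classifier analyzed in the proof of \cite[Theorem 4.1]{zww}. A view $x$ is assigned a class $j$ that maximizes the linear score
\[
s_j(x)=f(x)^\top\E\big[f(x_1)\mathbf 1\{y(x_1)=j\}\big].
\]
This is the mean classifier when the view labels are balanced. The prediction $p_f(\bar x)$ for an image is the class most often assigned to its views. Writing $d_x=\Pr(x_1=x)$ and discarding views with $d_x=0$, define
\[
\alpha=\Pr\big(y(x_1)\ne y(\bar x)\big),\qquad
\beta=\Pr\big(y(x_1)\ne y(x_1^+)\big),\qquad
\kappa=\sum_{x,x'}\frac{\A(x,x')^2}{d_xd_{x'}} .
\]

\begin{theorem}
\label{thm:down}
Under the hypotheses of Corollary \ref{cor:feature},
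\[
\Pr\big(p_f(\bar x)\ne y(\bar x)\big)\ \le\ 8L\,\Lumae(h)+2\alpha+8\beta+2\kappa-4 .
\]
If the $n_1$ visible positions are chosen uniformly and independently of the image, and $\rho\ge\frac12$, then $\beta\le4\alpha$.
\end{theorem}

For $\rho\ge\frac12$, which includes the usual ratio $0.75$, this has the form of \cite[Theorem 4.1]{zww} without $\varepsilon$. For smaller ratios we keep $\beta$ in the bound. The estimate $\beta\le2\alpha$ in \cite{zww} treats a positive pair as two views of one image, whereas $\A$ requires only a common target. As in \cite{zww}, the additive constant depends on the masking distribution, and the right side can exceed one.

\section{Conclusion}

The alignment theorem for MAE follows from comparing two predictions with the target that they share. This replaces the auxiliary autoencoder and the graph computation by one elementary inequality. It also shows that the autoencoding error $\varepsilon$ came from the method of proof and can be dropped from the bound.

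\appendix
\section{Proofs}
\label{app:proofs}

Theorem \ref{thm:main} was proved in full in Section \ref{sec:main}. This appendix proves the additional results.

\subsection{Proof of Theorem \ref{thm:exact}}

\begin{proof}
Given $x_2$, the residuals $u=h(x_1)-x_2$ and $v=h(x_1^+)-x_2$ are independent, and each has mean $\mu(x_2)-x_2$. Therefore
\[
1+\Lal(h)=\tfrac12\E\|u-v\|^2=\Lmae(h)-\E\,u^\top v=\Lmae(h)-\E\|\mu(x_2)-x_2\|^2 .
\]

For the last claim, take a small $\theta>0$. Let an image consist of two independent patches, each uniform on the two points $(\cos(\theta^2),\pm\sin(\theta^2))$, and mask one patch at random. Let $h$ send these points to $(\cos\theta,\pm\sin\theta)$. The views $x_1,x_1^+,x_2$ are independent, so
\[
\Lmae(h)=2-2\cos\theta\cos(\theta^2),\qquad 1+\Lal(h)=\sin^2\theta .
\]
Both are $\theta^2+O(\theta^4)$, so their ratio tends to one as $\theta\to0$.
\end{proof}

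\textbf{The Target-Side Bound.} Appendix A.1 of \cite{zww} also records an inequality for the normalized auxiliary model $h_g$, which is not part of their theorem. It follows from the same computation. Draw $x_2,x_2^+$ independently given $x_1$, and take $u=h_g(x_2)-h(x_1)$ and $v=h_g(x_2^+)-h(x_1)$. If $\E\|h_g(x_2)-x_2\|^2\le\varepsilon$, then
\[
1-\E\,h_g(x_2)^\top h_g(x_2^+)\ \le\ \E\|h_g(x_2)-h(x_1)\|^2\ \le\ 2\Lmae(h)+2\varepsilon .
\]

\subsection{Proof of Corollary \ref{cor:feature}}

\begin{proof}
By Theorem \ref{thm:main} and the hypothesis on $g$,
\[
\Lmae(h)\ge\frac14\E\|h(x_1)-h(x_1^+)\|^2\ge\frac1{4L}\E\|f(x_1)-f(x_1^+)\|^2=\frac{1+\Lal(f)}{2L}.
\]
Adding $\Lun(f)/(4L)$ to both sides gives the second inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:down}}

\begin{proof}
Put $K(x,x')=\A(x,x')/(d_xd_{x'})$ and $\delta(x)=\E_{x_1^-}|K(x,x_1^-)-f(x)^\top f(x_1^-)|$. Jensen's inequality, expansion of the square and Corollary \ref{cor:feature} give
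\begin{equation}
\E\,\delta(x_1)^2\le\E\big(K(x_1,x_1^-)-f(x_1)^\top f(x_1^-)\big)^2
=\kappa+\Lscl(f)\le\kappa-2+4L\,\Lumae(h).
\label{eq:delta}
\end{equation}

Fix a view $x$ with label $i=y(x)$, and let
\[
q_j=\Pr\big(y(x_1^+)=j\mid x_1=x\big)=\E_{x_1^-}\big[K(x,x_1^-)\mathbf 1\{y(x_1^-)=j\}\big],
\qquad b(x)=1-q_i .
\]
Then $\sum_j|q_j-s_j(x)|\le\delta(x)$ and $\E\,b(x_1)=\beta$. If $x$ is assigned a class $j\ne i$, then $s_j(x)\ge s_i(x)$ and $q_j\le b(x)$, so
\[
1-2b(x)\le q_i-q_j\le\big(q_i-s_i(x)\big)+\big(s_j(x)-q_j\big)\le\delta(x)\le\tfrac12\big(1+\delta(x)^2\big).
\]
Thus $1\le4b(x)+\delta(x)^2$ for every such view. It follows that the class assigned to $x_1$ differs from $y(\bar x)$ with probability at most $\alpha+4\beta+\E\,\delta(x_1)^2$. Whenever $p_f(\bar x)\ne y(\bar x)$, a random view of $\bar x$ is assigned a class other than $y(\bar x)$ with probability at least $\frac12$. Hence
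\[
\Pr\big(p_f(\bar x)\ne y(\bar x)\big)\le2\alpha+8\beta+2\,\E\,\delta(x_1)^2,
\]
and \eqref{eq:delta} gives the first claim.

Now let the mask be uniform with $\rho\ge\frac12$, so that $n_2\ge n_1$. Form $\tilde x$ by keeping $n_1$ uniformly chosen patches of $x_2$, in their original order. By symmetry, their positions form a uniform $n_1$-subset of all positions, independent of $\bar x$. So $(\bar x,\tilde x)$ has the law of $(\bar x,x_1)$, and comparing both labels with $y(\bar x)$ gives $\Pr(y(x_1)\ne y(\tilde x))\le2\alpha$. Given $x_2$, the views $x_1,x_1^+,\tilde x$ are independent and the first two have the same law. Therefore $\Pr(y(x_1^+)\ne y(\tilde x))\le2\alpha$ as well, and a union bound gives $\beta\le4\alpha$.
\end{proof}

\end{document}
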